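# From Quantified CTL to QBF via Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hossain and Laroussinie reduced the model checking of a QCTL formula $\Phi$ over a finite Kripke structure $\mathcal K=\langle V,E,\ell\rangle$, under the structure semantics, to the validity of a prenex QBF of size $O(|V|\cdot(|V|+|E|)\cdot|\Phi|)$. Their argument combines a prenex normal form for QCTL, a flattening of the formula and a binary encoding of distances. We prove this result by one structural induction that needs none of these steps, and obtain the smaller size $O((|V|+|E|)\cdot|\Phi|)$. The idea is to translate the statement "every state satisfying $\varphi$ belongs to the set $Z$".

## 1 Introduction

Since the work of Pnueli [10] and of Clarke and Emerson [1], temporal logics have served as specification languages for reactive systems. *Model checking* is the task of deciding whether a finite system meets such a specification. For the branching-time logic CTL, it suffices to compute, from the leaves of the formula upwards, the set of states satisfying each subformula.

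The logic QCTL adds quantifiers over atomic propositions to CTL [11, 6]. Under the *structure semantics*, which is the only one considered here, $\exists p.\varphi$ asks for a way of marking states of the system with $p$ that makes $\varphi$ true. Model checking then becomes PSPACE-complete [7]. Some polynomial reduction to quantified Boolean formulas (QBF) therefore follows by simulating a Turing machine [12]. The real question is how to obtain a direct and small one.

Hossain and Laroussinie [4] gave four direct reductions (see also the extended version [5]). The first two, by unfolding and by fixed points, may produce formulas of exponential size. The other two have the stated size $O(|V|\cdot(|V|+|E|)\cdot|\Phi|)$, and the last one yields a prenex QBF. It proceeds in three stages:

1. The quantifiers of $\Phi$ are moved out of the temporal modalities, by a theorem of Laroussinie and Markey [7, Proposition 3.1]. Its proof marks single states and paths with new propositions.
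2. The remaining CTL formula is put in negation normal form and flattened.
3. Each Until is certified by distances written in binary.

In this paper we replace these stages with six translation rules, applied directly to an arbitrary QCTL formula. They give a prenex QBF of size $O((|V|+|E|)\cdot|\Phi|)$ (Theorem 6). The proof uses only the semantics of QCTL and the elementary rules for moving Boolean quantifiers. Our rules may create more quantifier alternations than the last reduction of [4]. For prenex inputs, a short variant avoids this at the cost of the factor $|V|$.

Several ingredients are borrowed. As in [4], and as for second-order logic in [2], a quantified set is encoded by one Boolean variable per state. Encoding Until by a quantified fixed point also occurs in [4, 7]. Our rule for it combines the characterization of Emerson and Clarke [3] with Park's induction principle [8]. Using quantifiers to avoid copying a subformula goes back to Stockmeyer and Meyer [12], and naming subformulas by one-way implications goes back to Plaisted and Greenbaum [9]. Working with set variables alone is customary for monadic second-order logic [14]. Our contribution is the choice of induction hypothesis, which lets propositional quantifiers be translated where they stand.

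Section 2 fixes the notation. Section 3 presents the reduction, its proof and the variant. For completeness, Appendix A gives short correctness proofs for the two exponential reductions of [4]. Theorem 6 depends on neither the variant nor the appendix.

## 2 Definitions

### 2.1 Kripke structures

We fix a set $\mathsf{AP}$ of atomic propositions.

**Definition 1.** A *Kripke structure* $\mathcal K=\langle V,E,\ell\rangle$ consists of a finite directed graph $(V,E)$ in which every state has a successor, together with a labelling $\ell:V\to 2^{\mathsf{AP}}$. We put $|\mathcal K|=|V|+|E|$.

For $S\subseteq V$, let $\mathrm{pre}_{\mathbf E}(S)$ be the set of states with some successor in $S$, and $\mathrm{pre}_{\mathbf A}(S)$ the set of states with all their successors in $S$. Both operators are monotone.

### 2.2 QCTL

**Definition 2.** With $p\in\mathsf{AP}$ and $\mathbf Q\in\{\mathbf E,\mathbf A\}$, the formulas of QCTL are
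$$\varphi,\psi::=p\mid\neg\varphi\mid\varphi\vee\psi\mid\mathbf{EX}\varphi\mid\mathbf Q\,\varphi\,\mathbf U\,\psi\mid\exists p.\varphi .$$

The other usual operators are abbreviations, and CTL is the fragment without $\exists p$. As in [4], the size $|\varphi|$ is the number of nodes in the syntax tree for this grammar.

**Definition 3.** An *environment* $\varepsilon$ assigns a subset of $V$ to every proposition. The set $[\![\varphi]\!]_\varepsilon$ of states satisfying $\varphi$ is given by
$$[\![p]\!]_\varepsilon=\varepsilon(p),\qquad [\![\neg\varphi]\!]_\varepsilon=V\setminus[\![\varphi]\!]_\varepsilon,\qquad [\![\varphi\vee\psi]\!]_\varepsilon=[\![\varphi]\!]_\varepsilon\cup[\![\psi]\!]_\varepsilon,$$
$$[\![\mathbf{EX}\varphi]\!]_\varepsilon=\mathrm{pre}_{\mathbf E}([\![\varphi]\!]_\varepsilon),\qquad [\![\exists p.\varphi]\!]_\varepsilon=\bigcup_{S\subseteq V}[\![\varphi]\!]_{\varepsilon[p\mapsto S]} .$$
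A state $x_0$ is in $[\![\mathbf E\varphi\mathbf U\psi]\!]_\varepsilon$ (resp. $[\![\mathbf A\varphi\mathbf U\psi]\!]_\varepsilon$) if some (resp. every) infinite path $x_0x_1\ldots$ has a position $i$ such that $x_i\in[\![\psi]\!]_\varepsilon$ and $x_j\in[\![\varphi]\!]_\varepsilon$ for all $j<i$.

We write $\mathcal K,x\models\Phi$ when $x\in[\![\Phi]\!]_{\varepsilon_{\mathcal K}}$, where $\varepsilon_{\mathcal K}(p)=\{v\mid p\in\ell(v)\}$.

### 2.3 Sets of states in QBF

QBF formulas are built from Boolean variables, $\top$ and $\bot$ with $\neg,\wedge,\vee,\Rightarrow,\exists$ and $\forall$. Their size is their number of symbols, a variable counting as one symbol.

A *set variable* is either an atomic proposition or an *auxiliary* name $W,Y,Z,\ldots$ outside $\mathsf{AP}$. A set variable $Y$ stands for the tuple of Boolean variables $(Y^v)_{v\in V}$, and $\exists Y$ and $\forall Y$ quantify the whole tuple. We let environments assign sets to auxiliary names too. This has no effect on $[\![\varphi]\!]_\varepsilon$. An environment is then the same thing as a Boolean valuation, with $\varepsilon\models Y^v$ iff $v\in\varepsilon(Y)$.

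Set expressions are read state by state. Complement, intersection and union become $\neg$, $\wedge$ and $\vee$, and
$$\mathrm{pre}_{\mathbf E}(Y)^v=\bigvee_{(v,w)\in E}Y^w,\qquad \mathrm{pre}_{\mathbf A}(Y)^v=\bigwedge_{(v,w)\in E}Y^w .$$
Inside a QBF, an inclusion $s\subseteq t$ abbreviates the quantifier-free formula $\bigwedge_{v\in V}(s^v\Rightarrow t^v)$. This formula holds exactly when the inclusion does.

## 3 Model-checking QCTL

Throughout this section, the structure $\mathcal K$ is fixed.

### 3.1 Overview

Translating "$\varphi$ holds at $v$" separately for each $v$ copies subformulas at every modality. To avoid the copies, we compare $[\![\varphi]\!]$ with a whole set $Z$ at once.

The direction of the comparison matters. A lower bound $Z\subseteq[\![\exists p.\varphi]\!]$ may need a different labelling for each state of $Z$. For instance, both states of a cycle of length two satisfy $\exists p.(p\wedge\neg\mathbf{EX}p)$, but no single labelling works for both. An *upper* bound causes no such trouble, because a union is contained in $Z$ iff each of its members is.

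Upper bounds also suit Until, by the following classical fact [3].

**Lemma 4.** *Let $M=[\![\varphi]\!]_\varepsilon$ and $N=[\![\psi]\!]_\varepsilon$. Then $L=[\![\mathbf Q\varphi\mathbf U\psi]\!]_\varepsilon$ is the least set $Y\subseteq V$ such that $N\subseteq Y$ and $M\cap\mathrm{pre}_{\mathbf Q}(Y)\subseteq Y$.*

*Proof.* Separating $i=0$ from $i>0$ in Definition 3 gives $L=N\cup(M\cap\mathrm{pre}_{\mathbf Q}(L))$, so $L$ satisfies both inclusions. Let $Y$ be any set satisfying them.

If $\mathbf Q=\mathbf E$, take a path and a position $i$ witnessing $x_0\in L$. The inclusions put $x_i,x_{i-1},\ldots,x_0$ in $Y$, one after the other.

If $\mathbf Q=\mathbf A$, suppose $v\in L\setminus Y$. Then $v\notin N$, so $v\in M$ and all its successors are in $L$. They are not all in $Y$, since $v\notin Y$. Hence $v$ has a successor in $L\setminus Y$. Repeating this step gives an infinite path from $v$ that avoids $N$, contradicting $v\in L$. ∎

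### 3.2 Reduction via upper bounds

For a QCTL formula $\varphi$ and an auxiliary name $Z$, Table 1 defines a QBF formula $\langle\varphi\sqsubseteq Z\rangle$.

$$
\begin{aligned}
\langle p\sqsubseteq Z\rangle&\;=\;(p\subseteq Z)&&(1)\\
\langle\varphi\vee\psi\sqsubseteq Z\rangle&\;=\;\langle\varphi\sqsubseteq Z\rangle\wedge\langle\psi\sqsubseteq Z\rangle&&(2)\\
\langle\exists p.\varphi\sqsubseteq Z\rangle&\;=\;\forall p.\,\langle\varphi\sqsubseteq Z\rangle&&(3)\\
\langle\neg\varphi\sqsubseteq Z\rangle&\;=\;\forall Y.\,\big(\langle\varphi\sqsubseteq Y\rangle\Rightarrow(V\setminus Y\subseteq Z)\big)&&(4)\\
\langle\mathbf{EX}\varphi\sqsubseteq Z\rangle&\;=\;\exists Y.\,\big(\langle\varphi\sqsubseteq Y\rangle\wedge(\mathrm{pre}_{\mathbf E}(Y)\subseteq Z)\big)&&(5)\\
\langle\mathbf Q\varphi\mathbf U\psi\sqsubseteq Z\rangle&\;=\;\exists W.\exists Y.\,\big(\langle\varphi\sqsubseteq W\rangle\wedge\langle\psi\sqsubseteq Y\rangle\wedge(W\cap\mathrm{pre}_{\mathbf Q}(Y)\subseteq Y)\wedge(Y\subseteq Z)\big)&&(6)
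\end{aligned}
$$

**Table 1.** The translation rules. At each application, $W$ and $Y$ are fresh auxiliary names.

**Proposition 5.** *For every QCTL formula $\theta$, auxiliary name $Z$ and environment $\varepsilon$,*
$$\varepsilon\models\langle\theta\sqsubseteq Z\rangle\quad\text{iff}\quad[\![\theta]\!]_\varepsilon\subseteq\varepsilon(Z).$$

*Proof.* We use induction on $\theta$, and write $W,Y,Z$ also for the sets that these names denote. Let $M=[\![\varphi]\!]_\varepsilon$ and $N=[\![\psi]\!]_\varepsilon$. These sets do not depend on the values of auxiliary names. In rules (4)–(6), the induction hypothesis therefore lets us read $\langle\varphi\sqsubseteq Y\rangle$ as $M\subseteq Y$, and similarly for the other recursive calls.

- *Rule (1)* holds by definition.
- *Rules (2) and (3).* The set $[\![\theta]\!]_\varepsilon$ is a union: of $M$ and $N$ in the first case, and of the sets $[\![\varphi]\!]_{\varepsilon[p\mapsto S]}$ in the second. By the induction hypothesis, the right-hand side says that each member of this union is contained in $Z$.
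- *Rule (4).* If $V\setminus M\subseteq Z$, then $V\setminus Y\subseteq Z$ for every $Y\supseteq M$. For the converse, take $Y=M$.
- *Rule (5).* If $\mathrm{pre}_{\mathbf E}(M)\subseteq Z$, take $Y=M$. Conversely, any witness $Y$ gives $\mathrm{pre}_{\mathbf E}(M)\subseteq\mathrm{pre}_{\mathbf E}(Y)\subseteq Z$.
- *Rule (6).* If $[\![\theta]\!]_\varepsilon\subseteq Z$, then $W=M$ and $Y=[\![\theta]\!]_\varepsilon$ are witnesses by Lemma 4. Conversely, any witnesses satisfy $N\subseteq Y$ and $M\cap\mathrm{pre}_{\mathbf Q}(Y)\subseteq W\cap\mathrm{pre}_{\mathbf Q}(Y)\subseteq Y$. Lemma 4 then gives $[\![\theta]\!]_\varepsilon\subseteq Y\subseteq Z$. ∎

The main result follows.

**Theorem 6.** *From a finite Kripke structure $\mathcal K=\langle V,E,\ell\rangle$, a state $x$ and any QCTL formula $\Phi$, one can build in polynomial time a closed prenex QBF that is valid iff $\mathcal K,x\models\Phi$ under the structure semantics. It has size $O((|V|+|E|)\cdot|\Phi|)$ and fewer than $|V|\cdot|\Phi|$ variables.*

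*Proof.* Take $\neg\langle\Phi\sqsubseteq Z\rangle$ and replace the free occurrences of variables by constants, so that $Z$ denotes $V\setminus\{x\}$ and each free $p$ denotes $\varepsilon_{\mathcal K}(p)$. By Proposition 5, the result is valid iff $[\![\Phi]\!]_{\varepsilon_{\mathcal K}}\not\subseteq V\setminus\{x\}$, that is, iff $\mathcal K,x\models\Phi$.

Every node of $\Phi$ is translated exactly once and contributes at most two inclusions. In each inclusion, the conjunct for a state with $d$ successors has size $O(1+d)$, so the inclusion has size $O(|\mathcal K|)$. A node also quantifies at most as many set variables as it has children, which makes at most $|\Phi|-1$ set variables in total. This proves both bounds.

Finally, quantifiers are combined only by $\neg$, $\wedge$ and $\Rightarrow$. Rename the bound variables apart and move the quantifiers to the front, from left to right. A quantifier is dualized when it lies under an odd number of negations and left-hand sides of implications. Nothing is copied, so the size is unchanged. All these steps take polynomial time. ∎

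For example, for $\Phi=\mathbf{EX}\,\exists p.\varphi$, simplifying the constants and moving the two outermost blocks gives
$$\forall Y.\,\exists p.\,\Big(\langle\varphi\sqsubseteq Y\rangle\Rightarrow\bigvee_{(x,y)\in E}Y^y\Big).$$
There is one copy of $\varphi$, however many successors $x$ has, and no set is constrained to be a singleton.

### 3.3 Variant for prenex formulas

Rules (4)–(6) can create alternations even inside a CTL formula, whereas the bit vectors of [4] add only an existential block to the prefix of a prenex input. This feature can be recovered within the size bound of [4], by applying Tseitin's encoding [15] to the usual evaluation of CTL.

**Proposition 7.** *Let $\Phi=\mathcal Q.\,\theta$, where $\mathcal Q$ is a sequence of quantifiers $\exists p$ and $\forall p$ and $\theta$ is in CTL. Then $\mathcal K,x\models\Phi$ reduces to the validity of a prenex QBF of size $O(|V|\cdot|\mathcal K|\cdot|\Phi|)$. Its prefix is $\mathcal Q$, read over set variables, followed by one block that may be chosen existential or universal.*

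*Proof.* Give each subformula $\chi$ of $\theta$ an auxiliary name $Y_\chi$, defined by
$$Y_p=p,\qquad Y_{\neg\varphi}=V\setminus Y_\varphi,\qquad Y_{\varphi\vee\psi}=Y_\varphi\cup Y_\psi,\qquad Y_{\mathbf{EX}\varphi}=\mathrm{pre}_{\mathbf E}(Y_\varphi).$$
For $\chi=\mathbf Q\varphi\mathbf U\psi$, use fresh names $W_0,\ldots,W_{|V|}$ and the equations
$$W_0=\emptyset,\qquad W_{i+1}=Y_\psi\cup(Y_\varphi\cap\mathrm{pre}_{\mathbf Q}(W_i)),\qquad Y_\chi=W_{|V|}.$$
This iteration is increasing, so it stabilizes within $|V|$ steps. It stays inside every set satisfying the inclusions of Lemma 4, so its limit is the least such set.

Write each equation as two inclusions, and let $D$ be their conjunction, of size $O(|V|\cdot|\mathcal K|\cdot|\theta|)$. For each value of the propositions, $D$ has exactly one solution in the new names $\vec Y$, and in this solution $Y_\theta=[\![\theta]\!]$. After fixing the free propositions according to $\ell$, both $\mathcal Q.\exists\vec Y.(D\wedge Y_\theta^x)$ and $\mathcal Q.\forall\vec Y.(D\Rightarrow Y_\theta^x)$ are as required. ∎

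## 4 Conclusion

Under the structure semantics, bounding satisfaction sets from above allows each node of a QCTL formula to be translated once, without a preliminary normal form. The resulting prenex QBF has size $O(|\mathcal K|\cdot|\Phi|)$. We have run no experiments, and a smaller formula with more alternations need not be easier for a solver. We also leave open whether the size of Theorem 6 and the prefix of Proposition 7 can be obtained together.

## A The unfolding and fixed-point reductions

The two exponential reductions of [4] define a formula $\widehat\varphi^{\,x}$ for each state $x$. Both commute with the Boolean connectives and set
$$\widehat p^{\,x}=p^x,\qquad\widehat{\mathbf{EX}\varphi}^{\,x}=\bigvee_{(x,y)\in E}\widehat\varphi^{\,y},\qquad\widehat{\exists p.\varphi}^{\,x}=\exists p.\,\widehat\varphi^{\,x}.$$
(In [4], unquantified propositions are replaced by their values in $\mathcal K$, which amounts to fixing part of the environment.) The reductions differ on $\theta=\mathbf Q\varphi\mathbf U\psi$.

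**Unfolding.** Put $\widehat\theta^{\,x}=\overline\theta^{\,x,\{x\}}$, where for $\mathbf Q=\mathbf E$
$$\overline\theta^{\,x,T}=\widehat\psi^{\,x}\vee\Big(\widehat\varphi^{\,x}\wedge\bigvee_{(x,y)\in E,\ y\notin T}\overline\theta^{\,y,T\cup\{y\}}\Big).$$
For $\mathbf Q=\mathbf A$, the formula $\overline\theta^{\,x,T}$ is $\widehat\psi^{\,x}$ if $x$ has a successor in $T$. Otherwise it is the formula above with $\bigwedge$ in place of $\bigvee$.

**Fixed point.** Replace $\theta$ by
$$\forall z.\big(\mathbf{AG}(z\Leftrightarrow(\psi\vee(\varphi\wedge\mathbf{QX}z)))\Rightarrow z\big),$$
where $z$ is fresh. This $\mathbf{AG}$ is translated at $x$ as a conjunction over the states reachable from $x$.

**Theorem 8** (Hossain and Laroussinie [4]). *For both reductions, and for every QCTL formula $\theta$, state $x$ and environment $\varepsilon$, we have $\varepsilon\models\widehat\theta^{\,x}$ iff $x\in[\![\theta]\!]_\varepsilon$.*

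We use the Knaster–Tarski theorem [13]: a monotone map $G:2^V\to2^V$ has a least fixed point, which is contained in every $Y$ with $G(Y)\subseteq Y$. Equivalence $(\ast)$ below is the least-fixed-point form of Winskel's reduction lemma [16].

*Proof.* We use induction on $\theta$. All rules except those for Until repeat the semantics. For $\theta=\mathbf Q\varphi\mathbf U\psi$, let
$$F(Y)=[\![\psi]\!]_\varepsilon\cup([\![\varphi]\!]_\varepsilon\cap\mathrm{pre}_{\mathbf Q}(Y)).$$
By Lemma 4, $[\![\theta]\!]_\varepsilon$ is the least fixed point of $F$.

*Unfolding.* For $S\subseteq V$, let $L_S$ be the least fixed point of $Y\mapsto F(Y)\setminus S$. It is disjoint from $S$. For $x\notin S$ and $T=S\cup\{x\}$, we have
$$x\in L_S\quad\text{iff}\quad x\in F(L_T).\tag{$\ast$}$$
Indeed, $F(L_S)\setminus T\subseteq L_S$ gives $L_T\subseteq L_S$, so $x\in F(L_T)$ implies $x\in F(L_S)\setminus S=L_S$. If instead $x\notin F(L_T)$, then $F(L_T)\setminus S=L_T$, so $L_S\subseteq L_T$ and $x\notin L_S$.

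We now show, by downward induction on $|S|$, that $\overline\theta^{\,x,T}$ holds iff $x\in L_S$. For a successor $y\notin T$, the recursive call has the truth value of "$y\in L_T$" by induction. For a successor $y\in T$, this statement is false. Thus, for either value of $\mathbf Q$, the formula $\overline\theta^{\,x,T}$ says that $x\in F(L_T)$, and $(\ast)$ applies. Taking $S=\emptyset$ gives the result.

*Fixed point.* Let $R$ be the set of states reachable from $x$. The translation says that $x$ belongs to every set $Z$ with $Z\cap R=F(Z)\cap R$. One such set is $[\![\theta]\!]_\varepsilon$, which proves one direction. Conversely, let $Z$ be any such set and put $Y=Z\cup(V\setminus R)$. No edge leaves $R$, so $F(Y)\cap R=F(Z)\cap R\subseteq Z$. Hence $F(Y)\subseteq Y$ and $[\![\theta]\!]_\varepsilon\subseteq Y$. Since $x\in R$, it follows that $x\in[\![\theta]\!]_\varepsilon$ implies $x\in Z$. ∎
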